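\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,fullpage}
\def\tr{{\rm tr}}
\def\var{{\rm var}}
\def\KL{{\rm KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Gam}{\mathbf{\Gamma}}
\newcommand{\Del}{\mathbf{\Delta}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{lemma}{Lemma}

\title{High Dimensional Sparse Canonical Correlation Analysis without Pairing: Minimax Rates for Centered Normal Scale Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two sets of variables are measured on the same $n$ individuals, but it is not known which records belong together. For normal data, the canonical directions then cannot be estimated uniformly well at any sample size. We show that elliptical data can behave very differently, because the two records of an individual share a radial variable. For centered normal scale mixtures we identify an effective sample size $N$. Up to a constant factor, it is the expected number of distinct log-radii at resolution $d^{-1/2}$, where $d$ is the smaller of the two dimensions. Suppose that the total dimension $p$ is large, the scatter matrix is well conditioned, and the leading canonical pair is $s$-sparse, $s\ge2$, with gap $\gamma$. For every radial law and every $n$, the minimax squared-sine risk is at least of order $\min\{1,s\log(ep/s)/(\gamma^2N)\}$. Suppose further that $n$ is at most polynomial in $p$ and $N=O(d)$. Then an estimator built from sums of spatial signs over thin shells attains this bound when the log-radius is a mixture of boundedly many unimodal laws, and attains it within a factor $(\log n)^{3/2}$ for an arbitrary law. No moments are required. For multivariate $t$ data, $N\asymp\sqrt d\log(1+n/\sqrt d)$. Thus, for $n\asymp p\asymp d$ and fixed $\gamma$, consistent estimation without pairing is possible exactly when $s=o(\sqrt p)$.

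{\it Keywords}: Broken sample, Canonical correlation analysis, Elliptical distributions, Minimax rate, Spatial-sign
\end{abstract}

\section{Introduction}

Canonical correlation analysis (CCA) looks for the most strongly correlated linear combinations of two sets of variables \citep{Hotelling1936}. It is a standard way of integrating two kinds of measurements taken on the same subjects. When the variables outnumber the subjects, the canonical directions are usually assumed to be sparse \citep{Witten2009}. For $n$ normal pairs in dimension $p$, with $s$-sparse directions and a single canonical correlation $\gamma$ bounded away from one, the minimax squared error is of order $s\log(ep/s)/(n\gamma^2)$ \citep{Gao2015,Gao2017}.

Many data sets have heavier tails than the normal law, and this has led to robust versions of sparse CCA. \citet{Yoon2020} work with Kendall's tau. \citet{Qian2025} take the two sets of variables to be jointly elliptical and replace each observation by its spatial sign; see \citet{Feng2026} for the wider use of this device. In such work the radial variable is a nuisance, and the aim is to remove it and recover the normal benchmark. However, the model of \citet{Qian2025} has a feature that their method does not use. The same radial variable multiplies both sets of variables, and in high dimensions it can be read approximately from the norm of either set \citep[cf.][]{ElKaroui2009}. We show that this makes sparse CCA possible in a situation where the normal model makes it impossible.

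The situation is that of a \emph{broken sample}: both sets are recorded for all subjects, but the correspondence between the two lists is unknown. This happens when files are anonymized separately or when sample labels are lost. The problem goes back to \citet{DeGroot1971}, and \citet{DeGroot1980} asked how to estimate a correlation from such data. \citet{Bai2005} proved that a fixed joint law cannot be consistently distinguished from independence if its $\chi^2$-information is finite and its maximal correlation is below one. \citet{Jiao2025} proved the converse, using histogram statistics, and obtained high dimensional extensions. \citet{Dai2019} determined when the pairing of normal records can be recovered. These last three papers take the joint law as known, and \citet{Jiao2025} point out that the unknown case is much harder. In CCA the joint law is the object to be estimated.

There is also recent work on shared components and CCA for unpaired data \citep{Timilsina2024,BenAri2026}. In the model studied here, the law of each list does not involve the cross-covariance at all, so aligning the two marginal distributions cannot identify it. All the information lies in the joint fluctuations of the two empirical distributions. We are not aware of an earlier minimax rate for sparse CCA in this setting.

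In this article we determine the rate for centered normal scale mixtures with a well-conditioned scatter matrix. The answer is the normal rate with $n$ replaced by an occupancy number $N$ of the radial law. The lower bound holds for every radial law and every $n$. It rests on a local Kullback--Leibler inequality whose constant does not grow with the number of shuffled records. The upper bound comes from an estimator that never tries to match records. If $n$ is at most polynomial in $p$ and $N$ is at most of the order of the smaller dimension, the two bounds agree up to constants when the log-radius is a mixture of boundedly many unimodal laws, and up to $(\log n)^{3/2}$ otherwise. For multivariate $t$ data, there is a wide range in which the directions are estimated consistently although only a vanishing fraction of the pairs can be recovered.

Section 2 presents the estimator and the theorems. Section 3 evaluates the rate for three elliptical families, and Section 4 discusses the scope of the results. The proofs are in the Appendix.

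\section{Spatial-sign based sparse canonical correlation analysis without pairing}

Let the two sets have dimensions $p_1$ and $p_2$, and put $p=p_1+p_2$ and $d=\min(p_1,p_2)$. The individuals $i=1,\dots,n$ are independent and identically distributed, with
\begin{equation}\label{model}
\bm X_{ij}=\tau_jr_i\bm Z_{ij}\in\mathbb R^{p_j},\qquad
\begin{pmatrix}\bm Z_{i1}\\ \bm Z_{i2}\end{pmatrix}\sim \mathcal N(\bm 0,\Sig),\qquad
\Sig=\begin{pmatrix}\Sig_1&\Sig_{12}\\ \Sig_{21}&\Sig_2\end{pmatrix}.
\end{equation}
The radius $r_i>0$ is independent of the normal vector and need not have any moments. The units $\tau_1,\tau_2>0$ are unknown, so we may normalize $\tr(\Sig_j)=p_j$. These are the centered elliptical families that are consistent under marginalization across all dimensions \citep{Kano1994}.

We observe the list $\bm X_{11},\dots,\bm X_{n1}$ and a second list in which $\bm X_{i2}$ occupies position $\pi(i)$. Here $\pi$ is an unobserved uniform permutation, independent of the data. Our estimators do not depend on the order of either list, so the upper bounds also hold when $\pi$ is chosen by an adversary.

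Let $\rho_1\ge\rho_2\ge\cdots$ be the singular values of $\Sig_1^{-1/2}\Sig_{12}\Sig_2^{-1/2}$, padded with zeros. Let $(\bm w_{1,*},\bm w_{2,*})$ maximize $\bm w_1^\top\Sig_{12}\bm w_2$ subject to $\bm w_j^\top\Sig_j\bm w_j=1$. The loss is
\[
\mathcal L(\hat{\bm w})=\max_{j=1,2}\sin^2\angle(\hat{\bm w}_j,\bm w_{j,*}),
\]
and it is set to one if an estimate is zero or undefined. Write $\psi_k=k\log(ep/k)$. The \emph{effective sample size} is
\begin{equation}\label{N}
N=\sum_{l\in\mathbb Z}\min\bigl\{1,\;n\,\PP(l\le\sqrt d\,\log r_1<l+1)\bigr\}\in[1,n].
\end{equation}
The expected number of distinct values of $\lfloor\sqrt d\log r_i\rfloor$ lies between $(1-e^{-1})N$ and $N$.

We now construct the estimator. Since order is irrelevant, we index both lists by individuals. Split each record into a log-norm and a scaled spatial sign,
\[
\xi_{ij}=\log\norm{\bm X_{ij}},\qquad \bm Y_{ij}=\sqrt{p_j}\,\bm X_{ij}/\norm{\bm X_{ij}} .
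\]
For a bandwidth $h>0$, assign the records to shells by
\[
a_i=\lfloor\xi_{i1}/h\rfloor,\qquad b_i=\lfloor\xi_{i2}/h\rfloor-\hat z,\qquad
\hat z=\Bigl\lfloor\frac1{nh}\Bigl(\sum_i\xi_{i2}-\sum_i\xi_{i1}\Bigr)\Bigr\rfloor .
\]
The shift $\hat z$ corrects for the unknown units, and the radii cancel from it exactly. Put $\mathcal A_l=\{i:a_i=l\}$, $\mathcal B_l=\{i:|b_i-l|\le4\}$ and $D_l=\max(|\mathcal A_l|,|\mathcal B_l|)$. With sums over those $l$ for which $\mathcal A_l\neq\emptyset$, define
\begin{equation}\label{est}
\hat N=\sum_l\frac{|\mathcal A_l|}{D_l},\qquad
\hat\Sig_{12}=\frac1{\hat N}\sum_l\frac1{D_l}\Bigl(\sum_{i\in\mathcal A_l}\bm Y_{i1}\Bigr)\Bigl(\sum_{i\in\mathcal B_l}\bm Y_{i2}\Bigr)^{\!\top},\qquad
\hat\Sig_j=\frac1n\sum_i\bm Y_{ij}\bm Y_{ij}^\top .
\end{equation}
A sum does not depend on how its terms are paired. Hence each shell acts as one paired observation, whatever the number of records in it. Let $\hat{\bm w}=(\hat{\bm w}_1,\hat{\bm w}_2)$ solve
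\begin{equation}\label{cca}
\underset{\bm w_1,\bm w_2}{\operatorname{maximize}}\ \bm w_1^\top\hat\Sig_{12}\bm w_2
\quad\text{subject to}\quad \bm w_j^\top\hat\Sig_j\bm w_j=1,\quad\norm{\bm w_j}_0\le s,\quad j=1,2,
\end{equation}
and let $\hat\rho$ be the optimal value.

Problem \eqref{cca} is combinatorial, so we also consider a polynomial-time version. It uses a semidefinite relaxation in the style of \citet{dAspremont2007}, followed by a truncated Rayleigh flow as in \citet{Tan2018}. Let $\hat{\mathbf B}={\rm diag}(\hat\Sig_1,\hat\Sig_2)$, and let $\hat{\mathbf A}$ be the symmetric matrix with zero diagonal blocks and upper block $\hat\Sig_{12}$. With $\kappa$ as in Assumption \ref{a1} below, solve
\begin{equation}\label{sdp}
\underset{\mathbf P\succeq0}{\operatorname{maximize}}\ \tr(\hat{\mathbf A}\mathbf P)
\quad\text{subject to}\quad \tr(\hat{\mathbf B}\mathbf P)=1,\quad \sum_{a,b}|P_{ab}|\le4\kappa s .
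\end{equation}
For a large constant $C_2$, let $\mathcal T$ keep the $k_0=\min(p,\lceil C_2s\rceil)$ entries of largest magnitude and rescale the result to unit length. Start from $\mathcal T$ applied to a leading eigenvector of the solution of \eqref{sdp}, and repeat $\lceil C_2\log n\rceil$ times
\begin{equation}\label{flow}
\bm u\leftarrow\mathcal T\Bigl\{\bm u+\frac1{2\kappa}\Bigl(\hat{\mathbf A}-\frac{\bm u^\top\hat{\mathbf A}\bm u}{\bm u^\top\hat{\mathbf B}\bm u}\hat{\mathbf B}\Bigr)\bm u\Bigr\}.
\end{equation}
The two blocks of the final vector form the estimator $\tilde{\bm w}$.

We use the following conditions.

\begin{assu}[Bounded spectrum]\label{a1}
The eigenvalues of $\Sig$ lie in $[\kappa^{-1},\kappa]$ for some $\kappa>1$.
\end{assu}
\begin{assu}[Gap]\label{a2}
$\rho_1-\rho_2\ge\gamma>0$.
\end{assu}
\begin{assu}[Sparsity]\label{a3}
$\norm{\bm w_{j,*}}_0\le s$ for $j=1,2$, where $1\le s\le p$.
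\end{assu}

These are the structural conditions of \citet{Qian2025}, with exact sparsity in place of their $\ell_1$ bound. The remaining canonical pairs may be dense and arbitrarily many. Unless stated otherwise, constants depend only on $\kappa$.

Call a law on $\mathbb R$ \emph{unimodal} if, apart from a possible atom at some point, it has a density that is nondecreasing to the left of that point and nonincreasing to the right. We treat two cases, with suitable constants $C_0$ and $C_1$.
\begin{itemize}
\item[(A)] The radial law is arbitrary. Take $h=C_0\sqrt{\log n/d}$ and put $N_*=N/(\log n)^{3/2}$.
\item[(B)] The law of $\log r_1$ is a mixture of $K$ unimodal laws, and $N\ge C_1K\log n$. Take $h=C_0/\sqrt d$ and put $N_*=N$.
\end{itemize}
Neither bandwidth depends on the radial law.

For a matrix $\mathbf M$, let $\norm{\mathbf M}$ and $\norm{\mathbf M}_F$ be the operator and Frobenius norms. Let $\norm{\mathbf M}_{(k)}$ be the maximum of $\bm u^\top\mathbf M\bm v$ over unit vectors with at most $k$ nonzero entries. For a scalar $\theta>0$, put
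\[
\epsilon_k=\max\bigl\{\norm{\hat\Sig_1-\Sig_1}_{(k)},\ \norm{\hat\Sig_2-\Sig_2}_{(k)},\ \norm{\theta^{-1}\hat\Sig_{12}-\Sig_{12}}_{(k)}\bigr\}.
\]

\begin{theorem}\label{t1}
There are constants $C_0,C_1,c,C>0$ with the following property. Suppose that Assumption \ref{a1} holds, $n\ge3$ and $\log n\le cd$, and consider case (A) or (B). There is a random $\theta\in[c,1]$, equal to one in case (A), such that for all $1\le k\le p$ and $x>0$ with $\psi_k+x\le N_*$,
\[
\epsilon_k\le C\sqrt{\frac{\psi_k+x}{N_*}}+C\sqrt{\frac{\log n}{d}}
\]
with probability at least $1-e^{-x}-C/N_*$.
\end{theorem}

The factor $\theta$ accounts for individuals whose two records fall in distant shells. It has no effect on the canonical directions.

\begin{theorem}\label{t2}
Assume the conditions of Theorem \ref{t1} and Assumptions \ref{a2} and \ref{a3}, and put $\delta^2=\psi_s/N_*+\log n/d$.
\begin{itemize}
\item[(i)] $\E\,\mathcal L(\hat{\bm w})\le C\delta^2/\gamma^2$. In case (A), also $\E\min\{1,(\hat\rho-\rho_1)^2\}\le C\delta^2$.
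\item[(ii)] There are $C_2,c',C'>0$, depending only on $\kappa$ and $\gamma$, such that $\E\,\mathcal L(\tilde{\bm w})\le C'\delta^2$ whenever $s^2(\psi_1/N_*+\log n/d)\le c'$.
\end{itemize}
\end{theorem}

The estimator $\hat\Sig_{12}$ keeps only two vectors from each shell. One might hope to gain by using the individual records, or nonlinear functions of them. The next theorem limits such gains. It takes $\Sig_1$ and $\Sig_2$ to be identity matrices, which can always be arranged by a linear map on each list. Write $\PP_{\Gam}$ for the law of the broken sample when $\Sig_{12}=\Gam$, with the units and the radial law held fixed.

\begin{theorem}\label{t3}
Let $\norm{\Gam}\le\bar\rho<1$ and $\norm{\Gam}_F\le F$. There is a constant $C$, depending only on $\bar\rho$ and $F$, such that the following hold for all $n,p_1,p_2$ and every radial law.
\begin{itemize}
\item[(i)] If $\norm{\Del}_F\le(1-\bar\rho)/8$, then $\KL(\PP_{\Gam+\Del}\,\|\,\PP_{\Gam})\le CN\norm{\Del}_F^2$.
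\item[(ii)] Under $\PP_{\Gam}$, every estimator $\hat\pi$ of the pairing satisfies $n^{-1}\E\,\#\{i:\hat\pi(i)=\pi(i)\}\le C\sqrt{N/n}$, even if it uses $\Gam$ and the radial law.
\end{itemize}
\end{theorem}

For paired normal data the divergence in (i) is of order $n\norm{\Del}_F^2$. In this local sense, a broken sample is worth at most a constant multiple of $N$ pairs.

For a given radial law, let $\mathcal R$ be the minimax value of $\E\mathcal L$ over all $\tau_1,\tau_2$ and all $\Sig$ that satisfy Assumptions \ref{a1}--\ref{a3}. The competing estimators are allowed to know the radial law.

\begin{theorem}\label{t4}
Let $2\le s\le p$ and $0<\gamma\le1-\kappa^{-1}$, and let $p$ exceed an absolute constant.
\begin{itemize}
\item[(i)] For every $n$ and every radial law, $\mathcal R\ge c\min\{1,\psi_s/(\gamma^2N)\}$.
\item[(ii)] Suppose that $n\ge3$, $\log n\le K\psi_s$ and $N\le Kd$ for some $K\ge1$. If the law of $\log r_1$ is a mixture of at most $K$ unimodal laws, then
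\[
\mathcal R\asymp\min\Bigl\{1,\ \frac{s\log(ep/s)}{\gamma^2N}\Bigr\},
\]
with constants depending only on $\kappa$ and $K$. For an arbitrary radial law, the upper bound holds with an additional factor $(\log n)^{3/2}$. Both upper bounds are attained by \eqref{cca}.
\end{itemize}
\end{theorem}

Since $\psi_s\ge\log p$, the condition $\log n\le K\psi_s$ holds whenever $n\le p^K$.

\section{Three elliptical distributions}

We evaluate the rate for the three families in the simulations of \citet{Qian2025}, under the conditions on $s$, $\gamma$ and $p$ in Theorem \ref{t4}.

\begin{itemize}
\item[(i)] \emph{Multivariate normal distribution.} The radius is constant and $N=1$. The minimax risk is bounded away from zero for every $n$, even when $s=2$.
\item[(ii)] \emph{Multivariate $t_\nu$ distribution}, for any fixed $\nu>0$. The density of $\log r_1$ is proportional to $\exp(-\nu t-\nu e^{-2t}/2)$. It is unimodal, at most $C_\nu e^{-\nu|t|}$ everywhere, and at least $c_\nu e^{-\nu t}$ for $t\ge0$. Summing in \eqref{N} gives
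\[
N\asymp\sum_{l\ge0}\min\bigl\{1,nd^{-1/2}e^{-\nu l/\sqrt d}\bigr\}\asymp\sqrt d\,\log(1+n/\sqrt d).
\]
For $p_1\asymp p_2$ and $3\le n\le p^K$, it follows that
\begin{equation}\label{trate}
\mathcal R\asymp\min\Bigl\{1,\ \frac{s\log(ep/s)}{\gamma^2\sqrt p\,\log(1+n/\sqrt p)}\Bigr\}.
\end{equation}
\item[(iii)] \emph{Mixture of two proportional normal distributions.} Here $N\le2$, and the risk is again bounded away from zero. Large kurtosis is therefore not enough. What matters is the number of distinguishable radii.
\end{itemize}

Formula \eqref{trate} has two regimes. For $n\le\sqrt p$ it is the rate for $n$ normal pairs, so losing the pairing costs only a constant factor. Beyond that point, further individuals help only logarithmically, while further variables help polynomially because they measure the radius more precisely.

Now take $t_\nu$ data with $n\asymp p_1\asymp p_2$ and fixed $\gamma$. Then $\mathcal R\to0$ if and only if $s=o(\sqrt p)$. The polynomial-time estimator attains the minimax rate when $s$ is at most a small multiple of $p^{1/4}$. At the same time, if there is a single canonical pair, Theorem \ref{t3}(ii) shows that no procedure links more than a fraction $O(p^{-1/4}\sqrt{\log p})$ of the records correctly on average. Sparsity is essential here: for $s=p$, Theorem \ref{t4}(i) shows that consistency would require $\log n/\sqrt p\to\infty$.

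\section{Conclusion}

The radial variable that robust CCA discards is what allows canonical directions to be estimated when the pairing is lost. Under the conditions of Theorem \ref{t4}, its value is measured by the single number $N$. The results also show that separately shuffling two heavy-tailed files may hide almost all individual links and still reveal how the variables are associated.

The theory assumes known centers, a normal scale mixture, and two lists that cover the same individuals. For irregular radial laws a factor $(\log n)^{3/2}$ remains between the bounds. We have not proved that the sparsity restriction of Theorem \ref{t2}(ii) is necessary for polynomial-time methods, although it parallels the barrier for paired data found by \citet{Gao2017}. The constants have not been optimized, and the finite-sample choice of $h$ remains to be studied.

\section{Appendix}

For a partition of $\mathbb R$ into half-open intervals $I$ of length $h$, let $N[h]=\sum_I\min\{1,n\PP(\log r_1\in I)\}$. An interval of length $h$ meets at most $2+h/h'$ intervals of length $h'$, and $\min(1,\cdot)$ is subadditive. Hence, for any two such partitions,
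\begin{equation}\label{grid}
N[h']\le(2+h/h')N[h].
\end{equation}
The number of intervals that contain some $\log r_i$ has mean between $(1-e^{-1})N[h]$ and $N[h]$. For any independent and identically distributed sample, the number of occupied cells has variance at most its mean, because the occupancy indicators are negatively correlated.

The first lemma shows that conditioning on the two norms hardly changes the law of the signs. Its proof uses the classical combination of exponential tilting and a local limit theorem \citep[cf.][]{Diaconis1988}.

\begin{lemma}\label{l1}
Let Assumption \ref{a1} hold and $\bm Z\sim\mathcal N(\bm0,\Sig)$. Put $\zeta_j=\log(\norm{\bm Z_j}/\sqrt{p_j})$, and let $\bm Y$ have blocks $e^{-\zeta_j}\bm Z_j$.
\begin{itemize}
\item[(i)] $\PP(|\zeta_j|>y)\le2\exp\{-c_0d\min(y^2,y)\}$ for all $y>0$.
\item[(ii)] Let $d\ge C$ and $\eta\le c$. Given values of $(\zeta_1,\zeta_2)$ in $[-\eta,\eta]^2$, the vector $\bm Y$ is symmetric, its projections on unit vectors have sub-Gaussian norm at most $C$, and
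$\norm{\E(\bm Y\bm Y^\top\mid\zeta_1,\zeta_2)-\Sig}\le C(\eta+d^{-1/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
The variable $e^{2\zeta_j}$ has mean one and is an average of $p_j$ independent $\chi^2_1$ variables with weights in $[\kappa^{-1},\kappa]$. Bernstein's inequality gives the upper tail in (i) for all $y$, and the lower tail for $y\le\log(e\kappa)$. For larger $y$, the lower tail is at most $\PP(\chi^2_{p_j}\le\kappa e^{-2y}p_j)\le(e\kappa e^{-2y})^{p_j/2}\le e^{-p_jy/2}$.

For (ii), put $Q=(\norm{\bm Z_1}^2,\norm{\bm Z_2}^2)$ and condition on $Q=q$, where $|q_j/p_j-1|\le C\eta$. Symmetry is clear. Let $\mathbf\Pi_j$ be the projection on block $j$. For $t\in\mathbb R^2$, put $\mathbf D_t=t_1\mathbf\Pi_1+t_2\mathbf\Pi_2$ and $\mathbf S(t)=(\Sig^{-1}+\mathbf D_t)^{-1}$. If $\max_j|t_j|\le1/(2\kappa)$, the spectrum of $\mathbf S(t)$ lies in $[1/(2\kappa),2\kappa]$. Replacing $\Sig$ by $\mathbf S(t)$ does not change the law of $\bm Z$ given $Q$.

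On this range of $t$, the map $t\mapsto(\tr\{\mathbf\Pi_j\mathbf S(t)\}/p_j)_{j=1,2}$ has first and second derivatives bounded by $C$, and it sends $0$ to $(1,1)$. Its Jacobian at $0$ has entries $-\tr(\mathbf\Pi_j\Sig\mathbf\Pi_k\Sig)/p_j$. Since
\[
\sum_{j,k}t_jt_k\tr(\mathbf\Pi_j\Sig\mathbf\Pi_k\Sig)=\norm{\Sig^{1/2}\mathbf D_t\Sig^{1/2}}_F^2\ge\kappa^{-2}(p_1t_1^2+p_2t_2^2),
\]
the Jacobian determinant is at least $\kappa^{-4}$. By the inverse function theorem, for $\eta\le c$ there is $t$ with $\norm t\le C\eta$ such that $\E Q=q$ under the covariance $\mathbf S=\mathbf S(t)$. We work under this covariance, and note that $\norm{\mathbf S-\Sig}\le C\eta$.

For $u\in\mathbb R^2$, put $\varphi(u)=\E e^{{\rm i}u^\top(Q-q)}$, $\mathbf M=\mathbf S^{1/2}\mathbf D_u\mathbf S^{1/2}$ and $\mathbf S_u=\mathbf S^{1/2}(\mathbf I-2{\rm i}\mathbf M)^{-1}\mathbf S^{1/2}$. Then $\norm{\mathbf S_u}\le2\kappa$, $\norm{\mathbf S_u-\mathbf S}\le C\norm u$, and
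\[
|\varphi(u)|=\det(\mathbf I+4\mathbf M^2)^{-1/4}\le\prod_j(1+u_j^2/\kappa^2)^{-p_j/4}\le\prod_j\{1+v_j^2/(8\kappa^2)\}^{-2},
\]
where $v_j=\sqrt{p_j}u_j$ and $d\ge8$. Hence $\int|\varphi|\,dv\le C$ and $\int\norm u\,|\varphi|\,dv\le Cd^{-1/2}$.

On a fixed ball $\norm v\le v_0$, we have $\log\varphi=-\tr(\mathbf M^2)\{1+O(\norm{\mathbf M})\}$, with $\tr(\mathbf M^2)\le4\kappa^2\norm v^2$ and $\norm{\mathbf M}\le2\kappa v_0/\sqrt d$. Choose $v_0$ so large that the integral of $|\varphi|$ outside the ball is small, and then take $d\ge C$. This gives $\int\varphi\,dv\ge c$. Gaussian integration and Fourier inversion yield
\[
\E(e^{\bm a^\top\bm Z}\mid Q=q)=\frac{\int\varphi(u)e^{\bm a^\top\mathbf S_u\bm a/2}\,dv}{\int\varphi(u)\,dv},\qquad
\E(\bm Z\bm Z^\top\mid Q=q)=\frac{\int\varphi(u)\mathbf S_u\,dv}{\int\varphi(u)\,dv}.
\]
The first expression is at most $Ce^{\kappa\norm{\bm a}^2}$, and the second is within $Cd^{-1/2}$ of $\mathbf S$. Passing from $\bm Z$ to $\bm Y$ multiplies each block by a fixed factor $1+O(\eta)$.
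\end{proof}

Let $\zeta_{ij}=\log(\norm{\bm Z_{ij}}/\sqrt{p_j})$, and let $\mathcal G$ be the $\sigma$-field generated by all $r_i$ and $\zeta_{ij}$. Define the $\mathcal G$-measurable matrix $\mathbf W$ by $W_{ik}=I(k\in\mathcal B_{a_i})/D_{a_i}$. Its row sums are at most $1$ and its column sums are at most $9$. Therefore
\begin{equation}\label{W}
\hat N\hat\Sig_{12}=\sum_{i,k}W_{ik}\bm Y_{i1}\bm Y_{k2}^\top,\qquad\norm{\mathbf W}\le3,\qquad\norm{\mathbf W}_F^2\le\hat N,\qquad
\tr\mathbf W=\sum_l\frac{|\mathcal A_l\cap\mathcal B_l|}{D_l}\le\hat N .
\end{equation}

\begin{lemma}\label{l2}
Under the conditions of Theorem \ref{t1}, there is an event in $\mathcal G$, of probability at least $1-C/N_*$, on which
\[
\max_{i,j}|\zeta_{ij}|\le C_0\sqrt{\log n/d},\qquad\hat N\ge cN_*,\qquad\tr\mathbf W\ge c\hat N .
\]
In case (A), $\tr\mathbf W=\hat N$ on this event.
\end{lemma}

\begin{proof}
Using Lemma \ref{l1}(i), choose $C_0\ge1$ so that $c_0C_0^2\ge8$ and $\E\zeta_{ij}^2\le C_0^2/(16d)$. Since $\log n\le cd$, we may assume $C_0\sqrt{\log n/d}\le1$. By a union bound, the first claim fails with probability at most $1/n$.

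Write $\xi_{ij}=o_j+\log r_i+\zeta_{ij}$, where $o_j=\log(\tau_j\sqrt{p_j})$. By Chebyshev's inequality, $|n^{-1}\sum_i(\zeta_{i2}-\zeta_{i1})|\le h$ with probability at least $1-1/n$. In that case $\hat z$ is one of at most four integers $z$ with $|z-(o_2-o_1)/h|<2$. It is therefore enough to prove the remaining claims with $\hat z$ replaced by one such fixed $z$. The pairs $(a_i,b_i)$ are then independent and identically distributed.

Put $t_i=\lfloor(o_1+\log r_i)/h\rfloor$, $m_l=n\PP(t_1=l)$ and $N[h]=\sum_l\min(1,m_l)$. We have
\begin{equation}\label{near}
|a_i-t_i|<|\zeta_{i1}|/h+1,\qquad|b_i-t_i|<|\zeta_{i2}|/h+3 .
\end{equation}
In particular, $\max_j|\zeta_{ij}|\le h$ implies $|a_i-t_i|\le1$ and $|a_i-b_i|\le4$. Let $U$ be the number of nonempty sets $\mathcal A_l$, so that $\hat N\le U$.

\emph{Case (A).} When the first claim holds, $|a_i-b_i|\le4$ for all $i$. Thus $\mathcal A_l\subset\mathcal B_l$, $\tr\mathbf W=\hat N$, and $D_l\le\sum_{|l'-l|\le8}|\mathcal A_{l'}|$. Start at a nonempty shell, and keep moving to a shell within distance $8$ that has more than twice as many records, as long as there is one. After at most $\log_2n$ moves we stop at a shell with $D_l\le34|\mathcal A_l|$. Each stopping point is reached from at most $1+16\log_2n$ starting points, so $\hat N\ge cU/\log n$. Moreover, $3U$ is at least the number of distinct $t_i$, which exceeds $N[h]/2$ with probability at least $1-C/N[h]$. Finally, \eqref{grid} gives $N[h]\ge cN/\sqrt{\log n}$.

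\emph{Case (B).} Now $N[h]\asymp N$ by \eqref{grid}. Put $\bar m_l=n\PP(|a_1-l|\le1\text{ or }|b_1-l|\le5)$. Given $t_1=l'$, this event requires $\max_j|\zeta_{1j}|>(|l-l'|-8)h$ by \eqref{near}. Lemma \ref{l1}(i) therefore gives
\begin{equation}\label{spill}
\bar m_l\le C\sum_{l'}m_{l'}e^{-2|l-l'|}.
\end{equation}
The event $\max_j|\zeta_{1j}|\le h$ is independent of $t_1$ and has probability at least $1/2$. If it occurs and $t_1=l$, then $W_{11}=1/D_{a_1}$ and
\[
D_{a_1}\le1+\#\{i\ge2:|a_i-l|\le1\text{ or }|b_i-l|\le5\}.
\]
By Jensen's inequality and a union bound,
\begin{equation}\label{means}
\E\,\tr\mathbf W\ge\frac12\sum_l\frac{m_l}{1+\bar m_l},\qquad \E U\le\sum_l\min(1,\bar m_l).
\end{equation}

Let $g_l=\log(1+m_l)$. For a single unimodal component, this sequence is monotone on each side of the modal cell, so its total variation is at most $4\log(1+n)$. For $x,y,w\ge0$, we have $|\log\frac{1+w+x}{1+w+y}|\le|\log\frac{1+x}{1+y}|$. Changing one component at a time shows that the mixture has total variation at most $4K\log(1+n)$.

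Call $l$ \emph{good} if $g_{l'}\le g_l+|l-l'|$ for all $l'$, and \emph{bad} otherwise. Take any finite set of bad indices that have a witness $l'>l$. Working from left to right, cover it by disjoint intervals $[l,l')$, each shorter than the variation of $g$ across it. Witnesses on the left are handled in the same way. So there are at most $8K\log(1+n)$ bad indices, and this is at most $N[h]/2$ if $C_1$ is large.

For good $l$, \eqref{spill} gives $\bar m_l\le C(1+m_l)$. Hence \eqref{means} gives $\E\,\tr\mathbf W\ge cN$. For good $l$ with $m_l<1$, we have $m_{l'}\le2e^{|l-l'|}\min(1,m_{l'})$ for all $l'$, so the sum of $\bar m_l$ over these $l$ is at most $CN[h]$. There are at most $3N[h]/2$ other indices. Hence $\E U\le CN$.

Deleting individual $i$ changes the term $|\mathcal A_l\cap\mathcal B_l|/D_l$ by at most $1/D_l$. It changes the term only if $\mathcal A_l\ne\emptyset$ and $i\in\mathcal A_l\cup\mathcal B_l$, which holds for at most ten values of $l$. The Efron--Stein inequality gives
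\[
\var(\tr\mathbf W)\le10\,\E\sum_{l:\mathcal A_l\ne\emptyset}\frac{|\mathcal A_l\cup\mathcal B_l|}{D_l^2}\le20\,\E U .
\]
Also $\var(U)\le\E U$. By Chebyshev's inequality, $cN\le\tr\mathbf W\le\hat N\le U\le CN$ with probability at least $1-C/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Put $\theta=\tr\mathbf W/\hat N$ on the event of Lemma \ref{l2}, and $\theta=1$ elsewhere. Work on that event, conditionally on $\mathcal G$. The individuals remain independent, and Lemma \ref{l1}(ii) applies to each of them. By symmetry, the terms with $i\ne k$ in \eqref{W} have conditional mean zero. Therefore
\[
\norm{\E(\hat\Sig_{12}\mid\mathcal G)-\theta\Sig_{12}}\le C\sqrt{\log n/d}.
\]

Fix unit vectors $\bm u,\bm v$, and put $\alpha_i=\bm u^\top\bm Y_{i1}$ and $\beta_i=\bm v^\top\bm Y_{i2}$. We claim that, for $y\ge1$, the centered version of $\sum_{i,i'}W_{ii'}\alpha_i\beta_{i'}$ has conditional $L^y$ norm at most $C(\sqrt y\norm{\mathbf W}_F+y\norm{\mathbf W})$. For the diagonal terms this is Bernstein's inequality. The off-diagonal sum is four times the average, over all $I\subset\{1,\dots,n\}$, of $\sum_{i\in I,i'\notin I}W_{ii'}\alpha_i\beta_{i'}$. Each of these sums is a quadratic form in independent centered sub-Gaussian variables. It satisfies the claimed bound by the moment form of the Hanson--Wright inequality \citep{Rudelson2013}, and Minkowski's inequality proves the claim.

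By \eqref{W} and Markov's inequality, $\bm u^\top\hat\Sig_{12}\bm v$ is within $C(\sqrt{y/\hat N}+y/\hat N)$ of its conditional mean with probability at least $1-e^{-y}$. Take $1/4$-nets of the unit spheres on all supports of size $\min(k,p_j)$. There are at most $(9ep/k)^{2k}$ pairs of net points, and $\norm{\cdot}_{(k)}$ is at most twice the maximum over them. A union bound with $y=C\psi_k+x$, together with $\hat N\ge cN_*$ and $\theta\ge c$, gives the bound for $\hat\Sig_{12}$. The same argument with $\mathbf W=\mathbf I$, and with $n\ge N_*$ in place of $\hat N$, handles $\hat\Sig_1$ and $\hat\Sig_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Integrating the tail bound of Theorem \ref{t1} over the bounded range of $\min(1,\epsilon_k^2)$ gives
\begin{equation}\label{mom}
\E\min(1,\epsilon_k^2)\le C(\psi_k/N_*+\log n/d),\qquad k\le p .
\end{equation}
For $k>p$ we have $\epsilon_k=\epsilon_p$. The rest is a perturbation argument of a familiar kind \citep{Vu2012,Tan2018}.

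Let $\mathbf A,\mathbf B$ be the population versions of $\hat{\mathbf A},\hat{\mathbf B}$. Put $\mathbf H=\rho_1\mathbf B-\mathbf A$, $\hat{\mathbf H}=\rho_1\hat{\mathbf B}-\hat{\mathbf A}/\theta$ and $\mathbf E=\hat{\mathbf H}-\mathbf H$. If $\bm u$ and $\bm v$ have at most $k$ nonzero entries per block, then $|\bm u^\top\mathbf E\bm v|\le2\epsilon_k\norm{\bm u}\norm{\bm v}$. Let $\bm u_*$ be the unit vector proportional to $(\bm w_{1,*},\bm w_{2,*})$. The matrix $\mathbf B^{-1/2}\mathbf H\mathbf B^{-1/2}$ has one zero eigenvalue, and its other eigenvalues lie in $[\gamma,2]$. Thus
\begin{equation}\label{curv}
\mathbf H\bm u_*=\bm 0,\qquad(\gamma/\kappa)(\mathbf I-\bm u_*\bm u_*^\top)\preceq\mathbf H\preceq2\kappa\mathbf I .
\end{equation}
Both blocks of $\bm u_*$ have norm at least $c$, so the loss of a vector $\bm u$ is at most $C\sin^2\angle(\bm u,\bm u_*)$.

(i) Suppose $\epsilon_{2s}\le1/(2\kappa)$. Then \eqref{cca} has a solution. By the inequality between arithmetic and geometric means, it minimizes $\bm w^\top\hat{\mathbf H}\bm w/\bm w^\top\hat{\mathbf B}\bm w$ over nonzero vectors with $s$-sparse blocks, and the minimum is $\rho_1-\hat\rho/\theta$. Let $\bm u=\pm\hat{\bm w}/\norm{\hat{\bm w}}$, with $\bm u^\top\bm u_*\ge0$. The ratio $\varrho=\bm u^\top\hat{\mathbf B}\bm u/\bm u_*^\top\hat{\mathbf B}\bm u_*$ satisfies $|\varrho-1|\le C\norm{\bm u-\bm u_*}$. Optimality and \eqref{curv} give
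\[
\frac\gamma{2\kappa}\norm{\bm u-\bm u_*}^2\le\bm u^\top\mathbf H\bm u
\le(\varrho-1)\bm u_*^\top\mathbf E\bm u_*+(\bm u_*-\bm u)^\top\mathbf E(\bm u_*+\bm u)\le C\epsilon_{2s}\norm{\bm u-\bm u_*}.
\]
Also $|\rho_1-\hat\rho/\theta|\le C\epsilon_{2s}$, because $\bm u^\top\hat{\mathbf H}\bm u\ge-2\epsilon_{2s}$ and $\bm u_*^\top\hat{\mathbf H}\bm u_*\le2\epsilon_{2s}$. Since $\mathcal L\le1$ and $\gamma\le1$, the bound $\mathcal L(\hat{\bm w})\le C\gamma^{-2}\min(1,\epsilon_{2s}^2)$ holds whatever the size of $\epsilon_{2s}$. Both claims now follow from \eqref{mom}.

(ii) In this part constants may depend on $\gamma$. Suppose $s\epsilon_1\le c''$ for a small $c''$. The matrix $\bm u_*\bm u_*^\top/\bm u_*^\top\hat{\mathbf B}\bm u_*$ is then feasible in \eqref{sdp}. A solution $\hat{\mathbf P}$ minimizes $\tr(\hat{\mathbf H}\mathbf P)$ over the feasible set, so $\tr(\mathbf H\hat{\mathbf P})\le8\kappa s\epsilon_1$. By \eqref{curv} and the constraints,
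\[
\tr\hat{\mathbf P}-\bm u_*^\top\hat{\mathbf P}\bm u_*\le Cs\epsilon_1,\qquad\tr\hat{\mathbf P}\ge(1-4\kappa s\epsilon_1)/\kappa .
\]
So the top eigenvalue of $\hat{\mathbf P}$ is at least $1/(2\kappa)$, and its eigenvector has squared sine at most $Cs\epsilon_1$ with $\bm u_*$.

For a vector $\bm z$, let $\bm z'$ keep its $k_0$ largest entries, and let $S$ be the union of the kept indices and the support of $\bm u_*$. At most $2s$ entries in $S$ are discarded. Each is no larger than any of the at least $k_0-2s$ kept entries outside the support of $\bm u_*$. Hence, given $b>0$, for $C_2$ large enough and every multiple $\bm x$ of $\bm u_*$,
\begin{equation}\label{trunc}
\norm{\bm z'-\bm x}\le(1+b)\norm{\bm z_S-\bm x}.
\end{equation}
In particular, the starting vector has squared sine at most $Cs\epsilon_1$.

Let $\bm u$ be an iterate, $\sigma=\sin\angle(\bm u,\bm u_*)$ and $\bm x=(\bm u^\top\bm u_*)\bm u_*$. Note that $\epsilon_{2k_0}\le2k_0\epsilon_1$ is small. The argument of $\mathcal T$ in \eqref{flow} equals
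\[
\bm z=\Bigl(\mathbf I-\frac\theta{2\kappa}\mathbf H\Bigr)\bm u+\frac\theta{2\kappa}(\varsigma\hat{\mathbf B}-\mathbf E)\bm u,\qquad
\varsigma=\frac{\bm u^\top\hat{\mathbf H}\bm u}{\bm u^\top\hat{\mathbf B}\bm u},\qquad|\varsigma|\le C(\sigma^2+\epsilon_{2k_0}).
\]
Fix a constant $b>0$ with $4b\le\theta\gamma/(2\kappa^2)$, which is possible because $\theta\ge c$. Then \eqref{curv} gives $\norm{\bm z_S-\bm x}\le(1-4b)\sigma+C(\sigma^2+\epsilon_{2k_0})$. By \eqref{trunc}, the next iterate has sine at most $\norm{\bm z'-\bm x}/\norm{\bm x}\le(1-b)\sigma+C\epsilon_{2k_0}$, provided that $\sigma$ is below a small constant. If $c''$ is small, this proviso holds throughout. For large $C_2$ we obtain $\mathcal L(\tilde{\bm w})\le C(\epsilon_{2k_0}^2+n^{-2})$.

Finally, apply Theorem \ref{t1} with $k=1$ and with $x$ a small multiple of $N_*/s^2$. If $c'$ is small, then $x\ge4\log p$, so $e^{-x}\le2/(p^2x)\le C/N_*$. Hence $\PP(s\epsilon_1>c'')\le C/N_*$, and \eqref{mom} completes the proof.
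\end{proof}

We turn to the lower bounds. Consider a broken sample $\mathcal V$ of $m$ independent copies of a pair $(\bm V_1,\bm V_2)$. Suppose that the pair has a square-integrable density $f$ with respect to the product of its marginal laws. Let $1=\lambda_0\ge\lambda_1\ge\cdots$ be the singular values of the kernel $f$. Then $\lambda_1$ is the maximal correlation, and $J=\sum_k\lambda_k^2$ is one plus the $\chi^2$-information. For a permutation $\sigma$, put
\[
\Phi(\sigma)=\prod_{\text{cycles }\mathcal C\text{ of }\sigma}(1-4^{-|\mathcal C|})^{-1}.
\]
The next lemma says that two posterior draws of the pairing form few short cycles, however large $m$ is. The cycle-index computation in its proof is due to \citet{Bai2005}; see also \citet{Jiao2025}. The passage from a second moment to posterior overlaps is in the spirit of \citet{Banks2018}.

\begin{lemma}\label{l3}
Suppose $\lambda_1<1$, and let $\pi,\pi'$ be independent draws from the posterior law of the pairing given $\mathcal V$. For every $m$,
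\[
\E\log\E\{\Phi(\pi^{-1}\pi')\mid\mathcal V\}\le\Lambda:=\frac{4J/3}{1-\max(\lambda_1^2,1/4)} .
\]
\end{lemma}

\begin{proof}
Let $\mathbb Q$ be the law under which all $2m$ records $x_i,y_i$ are independent, with the same marginals. Put $L_\pi=\prod_if(x_i,y_{\pi(i)})$ and
\[
L=\frac1{m!}\sum_\pi L_\pi,\qquad M=\frac1{(m!)^2}\sum_{\pi,\pi'}\Phi(\pi^{-1}\pi')L_\pi L_{\pi'} .
\]
The law of $\mathcal V$ is $L\,d\mathbb Q$, and the inner expectation in the lemma is $M/L^2$. Since $\E\log L\ge0$, Jensen's inequality gives
\[
\E\log(M/L^2)\le\E\log(M/L)\le\log\E_{\mathbb Q}M .
\]
The two matchings decompose into alternating cycles, and integrating around a cycle gives a trace. Hence $\E_{\mathbb Q}L_\pi L_{\pi'}=\prod_{\mathcal C}\sum_k\lambda_k^{2|\mathcal C|}$, where $\mathcal C$ runs over the cycles of $\pi^{-1}\pi'$. With $z_{kj}=\lambda_k^24^{-j}$ for $k,j\ge0$, we get
\[
\E_{\mathbb Q}M=\frac1{m!}\sum_\sigma\prod_{\mathcal C}\sum_{k,j}z_{kj}^{|\mathcal C|}.
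\]
By the cycle-index identity, this is the sum of all monomials of degree $m$ in the $z_{kj}$. As $z_{00}=1$, it is at most $\prod_{(k,j)\ne(0,0)}(1-z_{kj})^{-1}$. Now use $-\log(1-z)\le z/(1-z)$ and $\sum z_{kj}=4J/3$.
\end{proof}

\begin{lemma}\label{l4}
Let $\Sig$ have identity diagonal blocks and upper block $\Gam$ as in Theorem \ref{t3}, and put $a=(1-\bar\rho)/2$. Let $r^2$ have any law on $[1,1+\eta]$, and let $(\bm V_1,\bm V_2)$ given $r$ be $\mathcal N(\bm0,r^2\Sig-a\mathbf I)$. If $\eta=c_1/\sqrt d$ for a small enough $c_1=c_1(\bar\rho)\le1$, then $\Lambda$ is bounded by a constant that depends only on $\bar\rho$ and $F$.
\end{lemma}

\begin{proof}
By symmetry, let $p_1=d$. Given $r$, both blocks have covariance $(r^2-a)\mathbf I$. Their canonical correlations are $\nu_k=r^2\rho_k/(r^2-a)$, which satisfy $\nu_k\le\bar\nu:=2\bar\rho/(1+\bar\rho)<1$ and $\sum_k\nu_k^2\le4F^2$. Write $\phi$ for marginal and conditional densities of $\bm V_1$. Data processing and the convexity of $1/x$ give
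\[
J\le\E\int\frac{\phi(v\mid\bm V_2,r)^2}{\phi(v)}\,dv
\le\sup_{r,r'}\E\Bigl\{\int\frac{\phi(v\mid\bm V_2,r)^2}{\phi(v\mid r')}\,dv\Bigm|r\Bigr\}.
\]
Put $\omega=(r^2-a)/(r'^2-a)$, so that $|\omega-1|\le2\eta$. In the singular bases of $\Gam$ the last expectation factorizes, and Gaussian integration shows that it equals
\[
\prod_{k=1}^d\bigl[(1-\nu_k^2)\{1-(1-\omega)^2-\omega^2\nu_k^2\}\bigr]^{-1/2}.
\]
For small $c_1$ we have $(1-\omega)^2+\omega^2\nu_k^2\le(1+\bar\nu^2)/2$. Hence $J\le\exp\{C(d\eta^2+F^2)\}$, with $C$ depending only on $\bar\rho$.

The same computation with all $\nu_k=0$ bounds the $\chi^2$-information between $\bm V_1$ and $r$ by $(1-4\eta^2)^{-d/2}-1$, which is at most $1/2$ for small $c_1$. By the Cauchy--Schwarz inequality, every square-integrable $g=g(\bm V_1)$ then satisfies $\var\{\E(g\mid r)\}\le\var(g)/2$. The maximal correlation of jointly normal vectors is their largest canonical correlation \citep{Lancaster1966}. Applying this given $r$,
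\[
\E\,\var(g\mid\bm V_2)\ge\E\,\var(g\mid\bm V_2,r)\ge(1-\bar\nu^2)\,\E\,\var(g\mid r)\ge\tfrac12(1-\bar\nu^2)\var(g).
\]
Therefore $\lambda_1^2\le(1+\bar\nu^2)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Take $a$ and $\eta$ from Lemma \ref{l4}. Partition the range of $\log r$ into cells of length $\frac12\log(1+\eta)$, and mark every record with the cell of its radius. This can only increase the divergence, and it can only help an estimator of $\pi$. The law of the marks does not depend on $\Del$. Given the marks, the cells are independent broken samples. By \eqref{grid}, the expected number of nonempty cells is at most $CN$.

Fix a nonempty cell, and rescale so that $\tau_j=1$ and $1\le r_i^2\le1+\eta\le2$. Given $r_i$, generate the observation as $\bm V_i+\sqrt a\,\bm G_i$, with independent summands
\[
\bm V_i\sim\mathcal N(\bm0,r_i^2\Sig-a\mathbf I),\qquad
\bm G_i\sim\mathcal N\left(\bm0,\begin{pmatrix}\mathbf I&r_i^2\Del/a\\ r_i^2\Del^\top/a&\mathbf I\end{pmatrix}\right).
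\]
Here $\Sig$ has upper block $\Gam$, so the sum has the required law under $\Gam+\Del$. Reveal both summands of every record, and let $\mathcal V$ be the broken sample of the $\bm V_i$. The joint law of $\mathcal V$, $\pi$ and the radii does not depend on $\Del$. When $\Del=\bm0$, the $\bm G$-parts of the records are independent standard normal vectors, independent of all of these.

Let $\delta_l$ be the singular values of $\Del$, and use its singular bases as coordinates. Denote the $\bm G$-parts of the two lists by $(g_{il})$ and $(g'_{il})$. Given $\mathcal V$, $\pi$ and the radii, their density with respect to the standard normal law is
\[
q_{\pi,r}=\prod_l\prod_i\mathcal M_{t_{il}}(g_{il},g'_{\pi(i)l}),\qquad t_{il}=r_i^2\delta_l/a\le\bar t_l:=2\delta_l/a\le1/2 .
\]
Here $\mathcal M_t(x,y)=\sum_{k\ge0}t^kH_k(x)H_k(y)$ is the Mehler kernel, with $H_k$ the orthonormal Hermite polynomials. Integrating around the cycles of $\pi^{-1}\pi'$, we find that the $L^2$ inner product of two such densities is
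\[
\langle q_{\pi,r},q_{\pi',r'}\rangle=\prod_l\prod_{\mathcal C}\Bigl(1-\prod_{i\in\mathcal C}t_{il}t'_{il}\Bigr)^{-1}
\le\prod_l\prod_{\mathcal C}\bigl(1-\bar t_l^{\,2|\mathcal C|}\bigr)^{-1}\le\Phi(\pi^{-1}\pi')^{\alpha},
\]
where $\alpha=4\sum_l\bar t_l^{\,2}=16\norm{\Del}_F^2/a^2\le1$. The last step uses $-\log(1-t^{2k})\le-4t^2\log(1-4^{-k})$ for $0\le t\le1/2$ and $k\ge1$, which holds term by term in the power series.

Given $\mathcal V$ alone, the density of the $\bm G$-parts is the posterior mean $\bar q=\E(q_{\pi,r}\mid\mathcal V)$. By the chain rule, Jensen's inequality and Lemma \ref{l3}, the divergence contributed by the cell is at most
\[
\E\log\langle\bar q,\bar q\rangle\le\E\log\E\{\Phi(\pi^{-1}\pi')^\alpha\mid\mathcal V\}\le\alpha\,\E\log\E\{\Phi(\pi^{-1}\pi')\mid\mathcal V\}\le\alpha\Lambda .
\]
Lemma \ref{l4} bounds $\Lambda$. Summing over the nonempty cells proves (i).

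For (ii), take $\Del=\bm0$, and let $\mu_{ik}$ be the posterior probability that $\pi(i)=k$ given everything revealed. Within a cell, $\sum_{i,k}\mu_{ik}^2$ is the conditional mean number of fixed points of $\pi^{-1}\pi'$. Each fixed point contributes $\log(4/3)$ to $\log\Phi$. By Jensen's inequality and Lemma \ref{l3}, the expectation of this sum is at most $\Lambda/\log(4/3)$. Summing over cells gives $\E\sum_{i,k}\mu_{ik}^2\le CN$. The expected number of correct links is therefore
\[
\E\sum_i\mu_{i\hat\pi(i)}\le\Bigl(n\,\E\sum_{i,k}\mu_{ik}^2\Bigr)^{1/2}\le C\sqrt{nN}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
(i) Let $p_2\ge p_1$, and put $q=p_2-1$ and $s'=\min(s-1,\lfloor q/4\rfloor)$. By \citet[Lemma 4.10]{Massart2007}, there is a set of vectors in $\{0,1\}^q$ with $s'$ ones, pairwise Hamming distances at least $s'/2$, and log-cardinality at least $0.2\,s'\log(q/s')$. Scale these vectors to unit length and place them on coordinates $2,\dots,p_2$. This gives a set $\Omega$ with $\log|\Omega|\ge c\psi_s$, whose distinct members have inner products in $[0,3/4]$.

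Let $\bm e$ denote the first coordinate vector in either block. For $\bm\omega\in\Omega$, take identity diagonal blocks and
\[
\Sig_{12}=\gamma\,\bm e\bm v_{\bm\omega}^\top,\qquad\bm v_{\bm\omega}=\sqrt{1-\varepsilon^2}\,\bm e+\varepsilon\bm\omega,\qquad
\varepsilon^2=c_2\min\{1,\psi_s/(\gamma^2N)\}.
\]
The eigenvalues of $\Sig$ are $1$ and $1\pm\gamma$, so Assumptions \ref{a1}--\ref{a3} hold. Apply Theorem \ref{t3}(i) with $\Gam=\gamma\sqrt{1-\varepsilon^2}\,\bm e\bm e^\top$, $\Del=\gamma\varepsilon\,\bm e\bm\omega^\top$ and $\bar\rho=F=1-\kappa^{-1}$. For small $c_2$, each of these laws has divergence at most $CN\gamma^2\varepsilon^2\le\frac14\log|\Omega|$ from $\PP_{\Gam}$. For large $p$ we have $|\Omega|\ge16$. By Fano's inequality, every rule for identifying $\bm\omega$ then errs with average probability at least $1/2$. Distinct members of $\Omega$ satisfy $\sin^2\angle(\bm v_{\bm\omega},\bm v_{\bm\omega'})\ge\varepsilon^2/4$, and the sine of the angle is a metric on lines. Hence $\mathcal R\ge\varepsilon^2/32$.

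(ii) Let $C_3$ be a large constant depending on $\kappa$ and $K$. If $N\le C_3\psi_s$, both upper bounds follow from $\mathcal L\le1$. Otherwise $\log n\le KN/C_3\le K^2d/C_3$, so the requirements $\log n\le cd$ and $N\ge C_1K\log n$ hold. Moreover, $\log n/d\le K^2\psi_s/N$. Theorem \ref{t2}(i), in cases (B) and (A) respectively, gives the two upper bounds.
\end{proof}

\end{document}
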